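# Estimation of the conditional stable tail dependence function under low-rank contamination of any proportion

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the estimation of the bivariate conditional stable tail dependence function when a fixed proportion $\varepsilon<1$ of the data comes from a contaminating law with arbitrary, possibly heavier-tailed, margins. We assume that the clean spectral measure does not charge the axes, that the observed law is Hölder in the covariate, and that the contamination has rank $r$, as does a mixture of $r$ product laws. The function is then identified, and a single estimator is consistent for every $\varepsilon<1$ and every finite $r$. Under second order conditions and Pareto-type clean margins, we find the minimax rate up to logarithmic factors for each fixed $r\ge3$. Its exponent depends on neither $\varepsilon$ nor $r$. In the same model, polynomial rates are possible exactly when $r=O(\log n)$, and uniform consistency is lost when $r$ reaches the order $\log n\log\log n$. For independent cellwise contamination with second order index at most one, an explicit estimator attains the minimax rate without Pareto-type margins.

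**Keywords** Breakdown · Identifiability · Low rank · Minimax rate · Robustness · Stable tail dependence function

## 1 Introduction

The stable tail dependence function (Huang 1992) is estimated from the largest observations of a sample, which is also where gross errors tend to lie. If the errors have heavier tails than the clean data, then far enough in the tail nearly every observation is an error. This paper asks when the extremal dependence of the clean data can nevertheless be recovered, and how accurately.

We observe $n$ independent copies of $(Y^{(1)},Y^{(2)},X)$, with $X\in\mathbb R^d$. Given $X=x$, the responses have law

$$P_x=(1-\varepsilon_x)F_x+\varepsilon_xQ_x, \tag{1}$$

where $F_x$ is the clean law and $Q_x$ the contamination. We fix a position $x_0$ and write $P,\varepsilon,F,Q$ for these objects at $x_0$. For a measure $\mu$ on $\mathbb R^2$, put $\overline\mu(a,b):=\mu((a,\infty)\times(b,\infty))$, and let $\overline\mu_1,\overline\mu_2$ be its marginal survival functions. The margins of $F$ are continuous, and $S$ is its survival copula, so that $\overline F(a,b)=S(\overline F_1(a),\overline F_2(b))$. The target $L=L(\cdot,\cdot|x_0)$ is

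$$L(y_1,y_2):=y_1+y_2-R(y_1,y_2),\qquad R(y_1,y_2):=\lim_{t\downarrow0}t^{-1}S(ty_1,ty_2),$$

where $R$ is called the tail copula.

Dell'Aquila and Embrechts (2006) argued for robust methods in extreme value statistics. For extremal dependence, such methods have been built on the density power divergence; see Dutang et al. (2014) and Escobar-Bach et al. (2017, 2018). Our starting point is Goegebeur et al. (2023), who estimate $L(\cdot,\cdot|x_0)$ in this way. Their limit theorems concern uncontaminated samples. They examine model (1) by simulation, with heavier-tailed contamination on the axes or on the diagonal, and report good results at $\varepsilon=10\%$ but not at $20\%$. This leaves open whether any procedure can be consistent at a fixed $\varepsilon>0$.

We show that the answer is governed by the rank of the contamination.

**Definition** A function $N$ of two variables has *rank at most* $r$ if $N(a,b)=\sum_{k=1}^rf_k(a)g_k(b)$ for bounded Borel functions $f_k,g_k$. A law $Q$ has *$\eta$-rank at most* $r$ if $\|\overline Q-N\|_\infty\le\eta$ for such an $N$. It has *rank at most* $r$ if this holds with $\eta=0$.

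Contamination on the axes and independent cellwise contamination have rank at most two. A law with a nondegenerate Gaussian copula has $\eta$-rank $O(\log(1/\eta))$. None of these statements restricts the margins of $Q$.

Suppose that the spectral measure of $F$ has no mass on the axes and that $P_x$ is Hölder in $x$. Theorem 1 then gives a consistent estimator for every $\varepsilon<1$ and every finite rank. Suppose in addition that $F$ satisfies second order conditions with indices $\beta,\theta$ and has Pareto-type margins. Let $\eta_n$ be the rate at which $\overline P$ can be estimated, and put

$$\kappa:=\left(1+\frac1\beta+\frac1\theta\right)^{-1}. \tag{2}$$

Theorems 2 and 3 describe the minimax risk as follows.

| Rank of the contamination | Minimax risk |
|---|---|
| $3\le r=o(\log n/\log\log n)$ | $\eta_n^{\kappa+o(1)}$ |
| $r=O(\log n)$ | polynomially small, and only in this case |
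| $r\le c\log n\log\log n$ | tends to zero |
| $r\ge C\log n\log\log n$ | bounded away from zero |

The reason is homogeneity. In logarithmic coordinates, a suitably weighted tail copula is a convolution kernel that decays away from the diagonal. The difference of two such kernels repeats itself at every scale, and so it cannot be close to a kernel of low rank unless it is small.

Among earlier results, Drees and Huang (1998) found optimal rates for $L$ without contamination or covariates. Bhattacharya et al. (2019) proved that a trimmed Hill estimator keeps the optimal rate when the outliers form a vanishing fraction of the upper order statistics used. Engelke and Ivanovs (2017) bounded extremal dependence over divergence neighborhoods of a spectral measure. For unrestricted contamination, Chen et al. (2018) bound the risk from below by a modulus of continuity that does not decrease with $n$. We know of no earlier result that recovers $L$ nonparametrically, in a domain of attraction, under a fixed proportion of contamination.

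Several of our tools come from elsewhere. The link between mixtures of product laws and rank is used by Kasahara and Shimotsu (2014). Separating a low-rank matrix from a structured one is the theme of Chandrasekaran et al. (2011) and Candès et al. (2011), under incoherence conditions that we do not impose on $Q$. Our condition on the axes plays the role of the irreducibility condition of Scott et al. (2013). The estimators follow the minimum distance principle (Donoho and Liu 1988). The proofs use the annihilating filters of Prony's method, a dimension count in the spirit of Landau (1967), and the accuracy of the trapezoidal rule for entire functions (Trefethen and Weideman 2014).

Section 2 treats arbitrary continuous margins, Sect. 3 Pareto-type margins, and Sect. 4 cellwise contamination. Examples are given in Sect. 5 and open questions in Sect. 6. All theorems are proved in the Appendix.

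## 2 Estimation of $L$ in case of arbitrary continuous margins

We write $\|L-L'\|$ for the supremum distance on $[0,1]^2$. A tail copula is homogeneous of order one, nondecreasing and 1-Lipschitz in each argument, and satisfies $0\le R(u,v)\le u\wedge v$. In particular,

$$(b_1\wedge b_2)R(u,v)\le R(b_1u,b_2v)\le(b_1\vee b_2)R(u,v). \tag{3}$$

Fix $\alpha\in(0,1]$, $\beta,\theta>0$, $K\ge2^\theta$ and $\varepsilon_0\in(0,1)$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on these parameters, on $d$ and on the law of $X$, and never on $n$, $r$ or $Q$.

**Assumption $(\mathcal H)$** The law of $X$ is fixed, with a density bounded away from zero and infinity near $x_0$, and $\|\overline P_x-\overline P_{x'}\|_\infty\le K|x-x'|^\alpha$ for all $x,x'$.

Put $h_n:=n^{-1/(2\alpha+d)}$ and $\eta_n:=h_n^\alpha$. The case without covariates is included as $d=0$, with $\eta_n=n^{-1/2}$. Let $P_n$ be the empirical law of the responses with $|X_i-x_0|\le h_n$, or a fixed point mass if there are none. Then

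$$e_n:=\|\overline P_n-\overline P\|_\infty\quad\text{satisfies}\quad\mathbb Ee_n\le C\eta_n. \tag{4}$$

Indeed, given their number $n'$, these responses are independent, with a common survival function within $K\eta_n$ of $\overline P$. Their expected uniform deviation from it is at most $C(n'+1)^{-1/2}$ (Kiefer 1961), and $\mathbb E(n'+1)^{-1}\le C/(nh_n^d)=C\eta_n^2$.

**Assumption $(\mathcal A)$** $F$ has continuous margins, its tail copula exists, and $R(1,\infty)=R(\infty,1)=1$.

The last condition says that the spectral measure does not charge the axes. It cannot be dropped. The law $(1-\varepsilon)F+\varepsilon F_1\otimes F_2$ is both a rank one contamination of $F$ and an uncontaminated law with tail copula $(1-\varepsilon)R$.

For rates we need a quantitative version. Its first part is a second order condition of the same kind as model (1) of Goegebeur et al. (2023).

**Assumption $(\mathcal D)$** Assumption $(\mathcal A)$ holds and, for all $u,v\in(0,1]$,

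$$|S(u,v)-R(u,v)|\le K(u\wedge v)(u\vee v)^\beta, \tag{5}$$

$$u\wedge v-R(u,v)\le K(u\wedge v)\left(\frac{u\wedge v}{u\vee v}\right)^\theta. \tag{6}$$

To define the estimator, choose integers $r_n\ge1$ and set $\tau:=\eta_n^{1/4}$ and $\lambda:=\eta_n^{1/(140r_n)}$. A *candidate* is a pair $(\mu,R')$, where $\mu$ is a measure with continuous margins and mass in $(\tau,1]$, and $R'$ is a tail copula. Its *defect* is

$$\Gamma(\mu,R'):=\sup\frac{|\overline\mu(a,b)-R'(\overline\mu_1(a),\overline\mu_2(b))|}{\overline\mu_1(a)\wedge\overline\mu_2(b)}+2-R'(1,1/\lambda)-R'(1/\lambda,1),$$

where the supremum is over $a,b$ with $\overline\mu_1(a),\overline\mu_2(b)\in(0,\tau]$.

A candidate is *admissible* if $\|\overline P_n-\overline\mu-N\|_\infty\le\eta_n^{3/4}$ for some $N$ of rank at most $r_n$. Select an admissible $(\widehat\mu,\widehat R)$ whose defect is within $\lambda$ of the infimum, taking $\widehat R=0$ if there is none. Put $\widehat L_n:=y_1+y_2-\widehat R$. The construction is invariant under increasing homeomorphisms of each axis. We make one selection for each of the finitely many patterns of componentwise orderings of the local sample, so $\widehat L_n$ is measurable.

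**Theorem 1** *Let $r_n=o(\log n)$. Assume $(\mathcal H)$, $(\mathcal A)$ and $\varepsilon<1$, and suppose that $Q$ has $\eta_n$-rank at most $r_n$ for all large $n$. Then $\mathbb E\|\widehat L_n-L\|\to0$. If also $(\mathcal D)$ holds and $\varepsilon\le\varepsilon_0$, then for large $n$*

$$\mathbb E\|\widehat L_n-L\|\le C\eta_n^{c/r_n}.$$

Taking $r_n\to\infty$ gives one estimator that is consistent under every contamination of finite rank and every proportion $\varepsilon<1$. In particular, $L$ is identified in this model.

## 3 Estimation of $L$ in case of Pareto-type margins

Sharp results are available when the clean margins are heavy-tailed. The margins of $Q$ remain arbitrary.

**Assumption $(\mathcal P)$** For $j=1,2$, there are unknown $s_j,\gamma_j\in[1/K,K]$ such that

$$\left|\frac{\overline F_j(y)}{s_jy^{-1/\gamma_j}}-1\right|\le Ky^{-\beta/\gamma_j},\qquad y\ge1.$$

Let $\mathcal M_n(r)$ be the set of triples $(\varepsilon,F,Q)$ such that $\varepsilon\le\varepsilon_0$, $F$ satisfies $(\mathcal D)$ and $(\mathcal P)$, and $Q$ has $\eta_n$-rank at most $r$. The minimax risk is

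$$\mathcal R_n(r):=\inf_{L_n^*}\ \sup\ \mathbb E\|L_n^*-L\|.$$

The infimum is over all estimators. The supremum is over all models (1) that satisfy $(\mathcal H)$ and have $(\varepsilon_x,F_x,Q_x)\in\mathcal M_n(r)$ for every $x$.

Define $d_n(P,P'):=\sup\{|\overline P(a,b)-\overline P'(a,b)|:a,b\in\eta_n\mathbb Z\}$. Select a triple in $\mathcal M_n(r)$ whose mixture $\widetilde P$ minimizes $d_n(\widetilde P,P_n)$ to within $\eta_n$. Let $\widetilde L_n,\widetilde\gamma_1,\widetilde\gamma_2$ be the parameters of its clean part. The data enter through countably many configurations, so these estimators are measurable.

**Theorem 2** *There is $n_0$ such that the following holds for all $n\ge n_0$ and $r\ge1$, with $\kappa$ as in (2). Under $(\mathcal H)$, if $(\varepsilon,F,Q)\in\mathcal M_n(r)$, then*

$$\mathbb E\Big[\|\widetilde L_n-L\|+|\widetilde\gamma_1-\gamma_1|+|\widetilde\gamma_2-\gamma_2|\Big]\le(\log n)^{Cr}\eta_n^\kappa.$$

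*Conversely, $\mathcal R_n(r)\ge c\eta_n^\kappa$ for $r\ge3$.*

Thus the exponent is the same for $1\%$ and for $99\%$ of contamination. The clean tail indices are recovered as well, although neither is identified from its own observed margin.

The next theorem locates the rank at which estimation breaks down.

**Theorem 3** *There is $n_0$ such that, for all $n\ge n_0$ and $r\ge3$,*

$$c\,n^{-C\exp(-cr/\log n)}\ \le\ \mathcal R_n(r)\ \le\ C\,n^{-c\exp(-Cr/\log n)},$$

*and $\widetilde L_n$ attains the upper bound. Consequently, for sequences $r_n\ge3$:*

*(i) $\mathcal R_n(r_n)=O(n^{-a})$ for some $a>0$ if and only if $r_n=O(\log n)$;*

*(ii) there are constants $0<c_*<C_*$ such that $\mathcal R_n(r_n)\to0$ if $r_n\le c_*\log n\log\log n$, whereas $\liminf\mathcal R_n(r_n)>0$ if $r_n\ge C_*\log n\log\log n$.*

The lower bounds in both theorems use only contaminations that are exact mixtures of at most $r$ product laws.

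## 4 An explicit estimator in case of cellwise contamination

Suppose that, given $X=x$, the $j$th clean response is replaced with probability $\epsilon_j$ by a draw from an arbitrary law $Q_j$. Both $\epsilon_j$ and $Q_j$ may depend on $x$. The two replacement indicators, the two replacement values and the clean pair are conditionally independent. This is the independent contamination model of Alqallaf et al. (2009), with independent replacement values; see Hubert et al. (2026) for a review.

With $p:=(1-\epsilon_1)(1-\epsilon_2)$, model (1) holds with $\varepsilon=1-p$ and $\varepsilon Q=\epsilon_1Q_1\otimes P_2+(1-\epsilon_1)\epsilon_2F_1\otimes Q_2$. Hence

$$P-P_1\otimes P_2=p\,(F-F_1\otimes F_2). \tag{7}$$

Let $D_n(a,b):=\overline P_n(a,b)-\overline P_{n,1}(a)\overline P_{n,2}(b)$ and $t_n:=\eta_n^{1-\kappa}$. With $\sup\emptyset=-\infty$, define

$$a_n(z):=\sup\{a:\sup_bD_n(a,b)>z\},\qquad b_n(z):=\sup\{b:\sup_aD_n(a,b)>z\}.$$

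Let $\check R_n(y_1,y_2)$ be $D_n(a_n(t_ny_1),b_n(t_ny_2))/t_n$, truncated to $[0,1]$, and put $\check L_n:=y_1+y_2-\check R_n$.

**Theorem 4** *Let $\beta\le1$. Consider the cellwise models that satisfy $(\mathcal H)$ and, at every $x$, Assumption $(\mathcal D)$ and $p\ge1-\varepsilon_0$. For large $n$, $\mathbb E\|\check L_n-L\|\le C\eta_n^\kappa$ uniformly over this class, and every estimator has maximal risk at least $c\eta_n^\kappa$ over it.*

## 5 Examples

**Contamination on the axes.** Model 1 of Goegebeur et al. (2023) has a logistic copula with parameter $x_0\ge2$, Fréchet margins with indices $1/4$ and $1/2$, and unit Fréchet contamination on the axes. For every $\varepsilon>0$ the observed law is asymptotically independent, since its margins have tails of order $y^{-1}$ and its joint tail is $O(y^{-4})$.

On the other hand, $Q$ has rank two and $R(u,v)=u+v-(u^{x_0}+v^{x_0})^{1/x_0}$. For $K$ large, $(\mathcal D)$ and $(\mathcal P)$ hold with $\beta=1$ and $\theta=x_0-1$. The upper bound of Theorem 2 therefore applies for any $\varepsilon<1$, with $\kappa=(x_0-1)/(2x_0-1)$.

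**Correlated contamination.** Let $Q$ have arbitrary margins and a Gaussian copula with correlation $\varrho\in(-1,1)$. Mehler's expansion gives $\overline Q(a,b)=\sum_{k\ge0}\varrho^kf_k(a)g_k(b)$, where $f_k(a)$ and $g_k(b)$ are Hermite coefficients of indicators. By the Cauchy–Schwarz and Bessel inequalities, the terms with $k\ge r$ sum to at most $|\varrho|^r$ in absolute value.

A finite mixture of such laws therefore has $\eta_n$-rank $O(\log n)$. This is beyond the range of Theorem 1, but Theorem 3 gives a polynomial rate under $(\mathcal H)$, $(\mathcal D)$ and $(\mathcal P)$.

**Contamination on the diagonal.** In Model 2 of Goegebeur et al. (2023), the contamination is comonotone and heavier-tailed than the clean law. The observed law then satisfies $(\mathcal A)$ itself, with tail copula $u\wedge v$. Any estimator that is consistent for all uncontaminated models satisfying $(\mathcal H)$ and $(\mathcal A)$ must converge there to $y_1\vee y_2$. The two contamination schemes of that paper thus lie on opposite sides of identifiability.

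## 6 Concluding remarks

Three questions remain open.

- *Arbitrary margins.* The exponent in Theorem 1 decreases with the rank. We do not know whether $\kappa$ is attainable for every fixed rank without $(\mathcal P)$.
- *Computation.* The estimators of Sects. 2 and 3 are defined by optimization under a rank constraint, and we give no efficient algorithm for them.
- *Adaptation.* The estimator $\widetilde L_n$ uses $r$ and the constants of the model, and $\check L_n$ uses $\alpha$ and $\kappa$. Data-driven versions with the same rates would be useful.

## Appendix

### Auxiliary result in case of arbitrary margins

**Lemma 1** *Let $0<\tau<1$ and $0<\lambda\le1/4$, and let $(\mu,R)$ and $(\mu',R')$ be candidates with defects $\Gamma$ and $\Gamma'$. Suppose that $\|\overline\mu-\overline\mu'-N\|_\infty\le\eta$, where $N$ has rank at most $m$ and $2(m+1)\eta\le\tau\lambda^{15m+5}$. Then $\|R-R'\|\le7\delta$, where $\delta:=\Gamma+\Gamma'+\lambda$.*

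*Proof* We may assume $3\delta<1$. Fix $y=(y_1,y_2)\in[\lambda,1]^2$; elsewhere on $[0,1]^2$ we have $|R-R'|\le\lambda$. For $i=1,\dots,5m+1$, put $t_i:=\tau\lambda^{3i}$ and choose $a_i,b_i$ with

$$\overline\mu_1(a_i)\vee\overline\mu'_1(a_i)=t_iy_1=:p_i,\qquad\overline\mu_2(b_i)\vee\overline\mu'_2(b_i)=t_iy_2.$$

We first show that at most $m$ indices satisfy $\overline\mu'_1(a_i)<(1-3\delta)p_i$. Suppose that $m+1$ indices do, and restrict attention to them. For each of them $\overline\mu_1(a_i)=p_i$. Put $I_i:=(a_i,\infty)$ and $J_i:=(b_i^-,b_i^+]$, where $\overline\mu_2(b_i^-)=p_i/\lambda$ and $\overline\mu_2(b_i^+)=\lambda p_i$. The intervals $J_i$ are disjoint, and so

$$\mu(I_i\times J_i)\ge(1-\Gamma-\lambda)p_i\ge(1-\delta)p_i,\qquad\sum_{j\ne i}\mu(I_i\times J_j)\le\delta p_i,\qquad\sum_j\mu'(I_i\times J_j)<(1-3\delta)p_i.$$

The matrix $B_{ij}:=(\mu-\mu')(I_i\times J_j)$ therefore satisfies

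$$B_{ii}-\sum_{j\ne i}|B_{ij}|>\delta p_i\ge2(m+1)\eta.$$

Its entries are within $2\eta$ of $N(a_i,b_j^-)-N(a_i,b_j^+)$. The latter matrix is thus strictly diagonally dominant and has rank $m+1$, a contradiction.

The same argument applies with the measures or the coordinates interchanged. Hence there are $m+1$ indices at which both first margins lie in $[(1-3\delta)t_iy_1,t_iy_1]$ and both second margins lie in $[(1-3\delta)t_iy_2,t_iy_2]$. On these indices, consider the matrix

$$\frac{\overline\mu(a_i,b_j)-\overline\mu'(a_i,b_j)}{\sqrt{t_it_j}}.$$

By (3), its diagonal entries are within $4\delta$ of $R(y)-R'(y)$. Its other entries are bounded by $\lambda^{3|i-j|/2}$, so their absolute values sum to at most $2\lambda$ in each row. Replacing $\overline\mu-\overline\mu'$ by $N$ changes each row by at most $\lambda$ in $\ell^1$ norm and produces a singular matrix. That matrix is not strictly diagonally dominant, so $|R(y)-R'(y)|\le4\delta+3\lambda$. $\square$

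### Proof of Theorem 1

We have $\lambda\to0$, since $r_n=o(\log n)$. By (4), the event $e_n+\eta_n\le\eta_n^{3/4}$ has probability at least $1-C\eta_n^{1/4}$. On this event, for large $n$, the true pair $((1-\varepsilon)F,R)$ is admissible. Let $\Gamma_n$ be its defect.

Apply Lemma 1 to the true and the selected pairs, with $m=2r_n$ and $\eta=2\eta_n^{3/4}$. Its condition holds for large $n$ because $\tau\lambda^{30r_n+5}\ge\eta_n^{1/2}$. We obtain

$$\mathbb E\|\widehat L_n-L\|\le14(\Gamma_n+\lambda)+C\eta_n^{1/4},$$

where

$$\Gamma_n=\sup_{0<u,v\le\tau/(1-\varepsilon)}\frac{|S(u,v)-R(u,v)|}{u\wedge v}+2-R(1,1/\lambda)-R(1/\lambda,1).$$

Under $(\mathcal D)$ and $\varepsilon\le\varepsilon_0$, we have $\Gamma_n\le C(\tau^\beta+\lambda^\theta)$, which gives the rate.

Under $(\mathcal A)$ alone, it remains to show that the supremum tends to zero. Fix $\Lambda>1$. The convergence defining $R$ is locally uniform, by the Lipschitz property, and this handles $u\le v\le\Lambda u$. For $v>\Lambda u$, monotonicity places both $S(u,v)/u$ and $R(u,v)/u$ in $[R(1,\Lambda)-o(1),1]$. The case $v\le u$ is symmetric. Now let $\Lambda\to\infty$. $\square$

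### Auxiliary results in case of Pareto-type margins

The next lemma is the main step. Its constants may also depend on $K_1$.

**Lemma 2** *Let $R,R'$ be tail copulas satisfying (6), and let $a_j,a_j'\in[1/K_1,K_1]$. Put*

$$\Delta(u,v):=R(a_1u,a_2v)-R'(a_1'u,a_2'v),\qquad|\Delta|_*:=\|R-R'\|+|a_1-a_1'|+|a_2-a_2'|.$$

*Let $T\ge2$, $m\ge1$ and $t_0>0$. Suppose that some $N$ of rank at most $m$ satisfies*

$$|\Delta(u,v)-N(u,v)|\le\delta(u\wedge v),\qquad u,v\in[t_0e^{-T},t_0].$$

*Then, with $\rho:=\delta+e^{-\theta T}$,*

$$\text{(a)}\quad|\Delta|_*\le T^{Cm}\rho,\qquad\qquad\text{(b)}\quad|\Delta|_*\le C\rho^{\exp\{-C(1+m/T)\}}.$$

*Proof* By homogeneity we may take $t_0=1$. Since $|\Delta|_*\le C$, we may assume $\rho\le1$. Let $f(z):=\Delta(1,e^z)$. By (3), $f$ is locally Lipschitz and $|f(z)|+|f'(z)|\le C(1\wedge e^z)$ almost everywhere. By (6),

$$|f(z)-(a_1-a_1')|\le Ce^{-\theta z}\quad(z\ge0),\qquad|f(z)-(a_2-a_2')e^z|\le Ce^{(1+\theta)z}\quad(z\le0). \tag{8}$$

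It suffices to prove the two bounds for $\|f\|_\infty$. Indeed, $|a_1-a_1'|\le\|f\|_\infty$, and interchanging the coordinates gives the same bounds for $|a_2-a_2'|$. Moreover,

$$|(R-R')(a_1u,a_2v)|\le u\|f\|_\infty+|a_1-a_1'|u+|a_2-a_2'|v.$$

*Proof of (a).* If $T<m$, then $T^{Cm}\rho\ge2^{Cm}e^{-\theta m}$ and the claim is trivial. Assume $T\ge m$.

Let $(\Theta f)(z):=f(z+1)$. Call $\Theta-\zeta$ and $1-\zeta\Theta$, for complex $|\zeta|\le1$, *elementary factors*. Every nonzero polynomial in $\Theta$ is a scalar multiple of a product of elementary factors. The coefficients of a product of $k$ such factors have $\ell^1$ norm at most $2^k$.

For $t\in\{-m,-T\}$, the $m+1$ functions $N(\cdot,e^{t+j})$, $0\le j\le m$, are linearly dependent. So there is a product $q=\sum_jq_j\Theta^j$ of at most $m$ elementary factors with $\sum_jq_jN(\cdot,e^{t+j})=0$. For $u=e^{t-z}$ we have $\Delta(u,e^{t+j})=uf(z+j)$. Hence

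$$|qf(z)|\le2^m\delta,\qquad z\in[t,t+T].$$

Denote the two operators by $q^+$, for $t=-m$, and $q^-$, for $t=-T$. They commute, so $|q^+q^-f|\le4^m\delta$ both on $[-m,T-2m]$ and on $[-T,-m]$.

Let $q^0:=(\Theta-1)(1-e^{-1}\Theta)$. It annihilates $1$ and $e^z$, so (8) gives $|q^0f(z)|\le Ce^{-\theta|z|}$ on $\mathbb R$. We use the preceding bound on $[-T,T-2m-2]$ and this decay outside that interval. The result is

$$\|q^+q^-q^0f\|_\infty\le4^{m+1}\delta+C4^me^{-\theta(T-2m-2)}\le C^m\rho. \tag{9}$$

We now remove the factors one at a time. Put $g_0:=(\Theta-1)f$, so that $|g_0(z)|\le Ce^{-(1\wedge\theta)|z|}$. Obtain $g_1,g_2,\dots$ by applying in turn the remaining factors in (9), of which there are at most $2m+1$. With $T_1:=(1\vee\theta)T$, each $g_k$ is bounded by $C^m\rho$ on $\{|z|\ge T_1\}$.

If $g_{k+1}=(\Theta-\zeta)g_k$, then $|g_k(z+1)|\le|g_k(z)|+\|g_{k+1}\|_\infty$. If $g_{k+1}=(1-\zeta\Theta)g_k$, then $|g_k(z)|\le|g_k(z+1)|+\|g_{k+1}\|_\infty$. Iterating from the left in the first case, and from the right in the second, gives

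$$\|g_k\|_\infty\le C^m\rho+(2T_1+1)\|g_{k+1}\|_\infty.$$

With (9), this yields $\|g_0\|_\infty\le(CT)^{2m+1}\rho$. Finally, $f(z)=\sum_{j\ge1}g_0(z-j)$, so

$$\|f\|_\infty\le(2T_1+1)\|g_0\|_\infty+Ce^{-\theta T}\le T^{Cm}\rho.$$

*Proof of (b).* Let $\phi(z):=e^{-z/2}f(z)$, so that $|\phi(z)|\le Ce^{-|z|/2}$. With $N_1(s,t):=e^{-(s+t)/2}N(e^s,e^t)$, the hypothesis reads

$$|\phi(t-s)-N_1(s,t)|\le\delta e^{-|t-s|/2},\qquad s,t\in[-T,0].$$

Write $\widehat q(\xi):=\int e^{i\xi s}q(s)ds$. Fix $\xi_0\in\mathbb R$, and put $I:=[-2T/3,-T/3]$, $J:=2\lceil m+T\rceil$ and $\Omega:=6\pi J/T$. Consider the span of the functions

$$e^{-i\xi_0s}\sin(3\pi js/T)\mathbb 1_I(s),\qquad j=1,\dots,J.$$

Let $V$ be the subspace of those $q$ for which $\int N_1(s,t)q(s)ds=0$ for all $t$. Then $\dim V\ge J-m\ge T$.

Take $q\in V$ with $\|q\|_2=1$. Young's inequality bounds the $L^2$ norm of $\phi*q$ on $[-T,0]$ by $4\delta$. Outside this interval only values $\phi(z)$ with $|z|\ge T/3$ occur. Hence

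$$\|\phi*q\|_2\le\rho_1:=C(\delta+e^{-T/6})\le C\rho^c.$$

By Plancherel's identity, the probability measure $|\widehat q|^2d\xi/(2\pi)$ gives mass at most $1/4$ to $\{|\widehat\phi|>2\rho_1\}$. The function $e^{i\xi_0s}q(s)$ vanishes at the endpoints of $I$, and its derivative has $L^2$ norm at most $\Omega/2$. So the same measure gives mass at most $1/4$ to $\{|\xi-\xi_0|>\Omega\}$. Therefore

$$\int_B|\widehat q|^2\ge\pi,\qquad B:=\{\xi:|\xi-\xi_0|\le\Omega,\ |\widehat\phi(\xi)|\le2\rho_1\}.$$

Sum this over an orthonormal basis $(q_k)$ of $V$. Bessel's inequality gives $\sum_k|\widehat q_k(\xi)|^2\le T/3$, so $B$ has Lebesgue measure at least $3\pi$.

The function $\widehat\phi$ is holomorphic and bounded by $C$ on the strip $0\le\operatorname{Im}\xi\le1/4$. We use the two-constants theorem (Ransford 1995, Sect. 4.3). It states that a holomorphic function bounded by $M_1$, and by $M_0\le M_1$ on a boundary set, is bounded by $M_0^\omega M_1^{1-\omega}$ at any point from which that set has harmonic measure $\omega$.

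Seen from $\xi_0+i/8$, harmonic measure has density $2/\cosh(4\pi(\xi-\xi_0))$ on the real axis. So $B$ has harmonic measure at least $\omega:=e^{-4\pi\Omega}\ge e^{-C(1+m/T)}$. As $\xi_0$ was arbitrary,

$$\sup_{\xi\in\mathbb R}|\widehat\phi(\xi+i/8)|\le C\rho^{c\omega}.$$

The function $\widehat\phi(\cdot+i/8)$ is the Fourier transform of $e^{-5z/8}f(z)$, which is $C$-Lipschitz. Convolve the latter with the kernel $\sigma^{-1}(1-|z|/\sigma)_+$, whose transform is nonnegative with integral $2\pi/\sigma$. Fourier inversion gives

$$e^{-5z/8}|f(z)|\le C\sigma+C\rho^{c\omega}/\sigma.$$

Take $\sigma:=\rho^{c\omega/2}$ and $z_0:=\log(1/\sigma)$. Then $|f|\le C\sigma^{3/8}$ on $(-\infty,z_0]$. By (8), $|f(z)-f(z_0)|\le C\sigma^\theta$ for $z\ge z_0$. This proves (b). $\square$

**Lemma 3** *There is $\eta_*>0$ with the following property. Let two triples in $\mathcal M_n(r)$ have mixtures $P,P'$ with $d_n(P,P')\le\eta$, where $\eta_n\le\eta\le\eta_*$. Put $\ell:=\log(1/\eta)$. Then*

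$$\|R-R'\|+|\gamma_1-\gamma_1'|+|\gamma_2-\gamma_2'|\le\min\left\{\ell^{Cr}\eta^\kappa,\ C\eta^{\exp\{-C(1+r/\ell)\}}\right\}.$$

*Proof* Put $A(u,v):=(1-\varepsilon)R(s_1u,s_2v)$, and define $A'$ likewise. Let $E(u,v):=(u\wedge v)(u\vee v)^\beta$, which is nondecreasing in each argument. By (3), (5) and $(\mathcal P)$,

$$|(1-\varepsilon)\overline F(u^{-\gamma_1},v^{-\gamma_2})-A(u,v)|\le CE(u,v),\qquad u,v\in(0,1].$$

Let $k_j:=\gamma_j/\gamma_j'\in[K^{-2},K^2]$ and $\zeta:=\max_j|k_j-1|$. Interchanging the triples if necessary, assume $k_1\ge1$. For some $N$ of rank at most $2r$ and all $u,v\in(0,1]$,

$$|A(u,v)-A'(u^{k_1},v^{k_2})-N(u,v)|\le C\{\eta+E(u,v)+E(u^{k_1},v^{k_2})\}=:\mathcal E(u,v). \tag{10}$$

This is immediate when $u^{-\gamma_1}$ and $v^{-\gamma_2}$ lie in $\eta_n\mathbb Z$. Otherwise, round both up to that grid. Rounding changes the terms in $A$ and $A'$ by at most $C\eta_n$, and it increases neither the terms in $E$ nor the rank.

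We apply Lemma 2 to two functions. For the first, evaluate (10) at $(e^{-1/k_1}u,e^{-1/k_2}v)$, multiply by $e$, and compare with (10) at $(u,v)$. The terms in $A'$ cancel by homogeneity. Thus

$$\Delta_1(u,v):=A(e^{1-1/k_1}u,e^{1-1/k_2}v)-A(u,v)$$

is within $(1+e)\mathcal E$ of a function of rank at most $4r$, and $|\Delta_1|_*\ge c\zeta$.

The second function is $\Delta_2:=A-A'$, for which $|\Delta_2|_*\ge\|R-R'\|$. Suppose that $\zeta\ell\le1$. Then $u^{k_j}/u=1+O(\zeta\ell)$ on $[\eta,1]$. By (3), on $[\eta,1]^2$,

$$|\Delta_2-N|\le\mathcal E+C\zeta\ell(u\wedge v),\qquad\mathcal E\le C(\eta+E(u,v)). \tag{11}$$

*First window.* Take $t_0:=\eta^{1/2}$ and $T:=\frac14(1\wedge\beta K^{-2})\ell$. On $[t_0e^{-T},t_0]^2\subset[\eta,1]^2$ we have $u^{k_1}\le t_0$ and $v^{k_2}\le t_0^{1/K^2}$. Consequently

$$\frac{\mathcal E(u,v)}{u\wedge v}\le Ce^T\big(\eta^{1/2}+t_0^{\beta/K^2}\big)\le Ce^{-T}.$$

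Lemma 2 applied to $\Delta_1$ gives

$$\zeta\le\ell^{C_1r}\eta^{c_1}\qquad\text{and}\qquad\zeta\le C\eta^\omega,\quad\omega:=e^{-C_1(1+r/\ell)}. \tag{12}$$

If $\omega<\ell^{-1/2}$, then $\eta^{\omega^2}\ge1/e$ and the second bound of the lemma is trivial. Otherwise $\zeta\ell\le\eta^{\omega/2}$, provided $\eta_*$ is small. Then (11) and Lemma 2(b), on the same window, give $|\Delta_2|_*\le C\eta^{c\omega^2}$. Since $|\gamma_j-\gamma_j'|\le K\zeta$, the second bound follows.

*Second window.* If $\ell^{C_1r+1}\eta^{c_1}>1$, the first bound of the lemma is trivial for large $C$. Otherwise $\zeta\ell\le1$ by (12). Take

$$t_0:=\eta^{\kappa/\beta},\qquad T:=\kappa\ell/\theta,\qquad\text{so that}\quad t_0e^{-T}=\eta^{1-\kappa},\quad e^{-\theta T}=\eta^\kappa.$$

On this window, (11) gives $\mathcal E\le C\eta^\kappa(u\wedge v)$. Lemma 2(a) applied to $\Delta_1$ yields $\zeta\le\ell^{Cr}\eta^\kappa$. Insert this in (11) and apply Lemma 2(a) to $\Delta_2$. The result is $|\Delta_2|_*\le\ell^{Cr}\eta^\kappa$. $\square$

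### Upper bounds in Theorems 2 and 3

By construction, $d_n(\widetilde P,P)\le2e_n+\eta_n$. Apply Lemma 3 with $\eta=2e_n+\eta_n$, and use the boundedness of the loss when $\eta>\eta_*$. The loss is then at most $(\log n)^{Cr}(2e_n+\eta_n)^\kappa$. Jensen's inequality and (4) give the upper bound in Theorem 2.

For Theorem 3, apply Lemma 3 with $\eta=\eta_n^{1/2}$, so that $\ell$ is a constant multiple of $\log n$. By (4), the event $2e_n+\eta_n>\eta_n^{1/2}$ has probability at most $C\eta_n^{1/2}$, which is absorbed in the stated bound. $\square$

### Preliminaries for the lower bounds

We use Le Cam's two-point bound (Tsybakov 2009, Chap. 2). If two models give sample laws at total variation distance at most $1/2$, the minimax risk is at least a quarter of the distance between their targets. A Kullback–Leibler divergence of at most $1/2$ suffices.

We construct laws of $(U,V)\in(0,1)^2$ and take $(1/U,1/V)$ as the responses. This map preserves product measures. If the clean law of $(U,V)$ is a copula, then it equals $S$, and $(\mathcal P)$ holds with $s_j=\gamma_j=1$. Absolutely continuous measures are identified with their densities.

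Let $M$ be the comonotone copula, and let $H$ be a copula with tail copula $R_H$. The mixture $(1-\delta)M+\delta H$ has tail copula $(1-\delta)(u\wedge v)+\delta R_H$. For this mixture, the left-hand sides of (5) and (6) are $\delta$ times those for $H$.

Put $I:=(0,1/2)$ and $J:=2\cdot\mathbb 1_{(1/2,1)}$. Let $G$ be a symmetric measure on $I^2$ with marginal density $g\le1$ and total mass $\bar g$. Then

$$H[G]:=G+(\mathbb 1_I-g)\otimes J+J\otimes(\mathbb 1_I-g+\bar gJ)$$

has uniform margins and agrees with $G$ on $I^2$. The difference $H[G]-G$ is a sum of two nonnegative product measures.

### Lower bound in Theorem 2

Let $\delta:=(c_0\eta_n)^\kappa$, $\tau:=\delta^{1/\beta}$ and $\lambda:=\delta^{1/\theta}$, so that $\delta\lambda\tau=c_0\eta_n$. Let $G_0$ be the image of Lebesgue measure on $(0,\lambda\tau)\times(1,2)$ under $(u,z)\mapsto(u,uz/\lambda)$. It has density $\lambda/u$ on $\{u<\lambda\tau,\ u<\lambda v<2u\}$. Its first marginal density is $\mathbb 1_{(0,\lambda\tau)}$, and its second is at most $\lambda\log2\cdot\mathbb 1_{(0,2\tau)}$.

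With $G_0^\top$ its reflection in the diagonal, put

$$G:=\frac{G_0+G_0^\top}{1+\lambda\log2},\qquad H:=H[G],\qquad H_0:=H[0].$$

On $[0,\tau]^2$, the distribution function of $H$ equals the homogeneous function

$$R_H(u,v)=\frac1{1+\lambda\log2}\int_1^2\left\{u\wedge\frac{\lambda v}z+v\wedge\frac{\lambda u}z\right\}dz.$$

We have $R_H(1,1)\le2\lambda$, and $R_H(u,v)=u\wedge v$ whenever $(u\wedge v)/(u\vee v)\le\lambda/2$. Since $\delta=\tau^\beta=\lambda^\theta$ and $K\ge2^\theta$, every mixture of $M$ and $H$ that gives $H$ weight at most $\delta$ satisfies $(\mathcal D)$.

A single product law hides the difference between $H$ and $H_0$. Let $W_a(u):=(4au)^{-1/2}\mathbb 1_{(0,a)}(u)$, and let $W:=(1+W_{\lambda\tau}+W_{2\tau})/3$, a probability density on $(0,1)$. On the support of $G_0$ we have $W_{\lambda\tau}(u)W_{2\tau}(v)\ge1/(8\tau u)$. Also $g\le C\lambda\tau W$ and $W\ge1/3$. Therefore

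$$G+g\otimes1+1\otimes g+\bar g\le C\lambda\tau\,W\otimes W, \tag{13}$$

and in particular $|H-H_0|\le C\lambda\tau\,W\otimes W$.

With $p_0:=1-\varepsilon_0$ and $\chi\in[0,1]$, define

$$P^\chi:=p_0(M+\chi\delta H)+\big\{p_0(1-\chi)\delta H_0+(\varepsilon_0-p_0\delta)W\otimes W\big\}.$$

For large $n$ this is a member of $\mathcal M_n(3)$. Its clean law is $F^\chi:=(M+\chi\delta H)/(1+\chi\delta)$, and the braces contain three nonnegative product measures. The values of $L(1,1)$ at $\chi=0$ and $\chi=1$ differ by at least $\delta/2$. Moreover, $P^\chi-P^0=p_0\chi\delta(H-H_0)$ and $P^0\ge(\varepsilon_0/2)W\otimes W$. Hence

$$|P^\chi-P^{\chi'}|\le Cc_0\eta_n|\chi-\chi'|\,P^0. \tag{14}$$

Compare the model $P_x\equiv P^0$ with the model $P_x=P^{\chi(x)}$, where $\chi(x):=(1-|x-x_0|/h_n)_+$. We have $\eta_n|\chi(x)-\chi(x')|\le|x-x'|^\alpha$, so (14) gives $(\mathcal H)$ for small $c_0$. It also bounds the Kullback–Leibler divergence between the samples by $Cnh_n^dc_0^2\eta_n^2=Cc_0^2$. For small $c_0$, the risk is therefore at least $\delta/8$. $\square$

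### Lower bound in Theorem 3

We construct a tail dependent copula that is within $O(n^{-2})$ of a mixture of few product laws.

Put $T:=2\log n$ and $b:=1+\theta$. Let $\varphi(x)$ be proportional to $\int_{\mathbb R}\exp(ibx\xi-\cosh\xi)d\xi$, with $\varphi(0)=1$. This function is entire, and it is real and even on $\mathbb R$. Moving the contour to $\operatorname{Im}\xi=\pm1$ gives

$$|\varphi(x+iy)|\le Ce^{-b|x|}\int e^{b|y\xi|-\cos(1)\cosh\xi}d\xi\le\exp\{-b|x|+C(1+|y|)\log(2+|y|)\}.$$

For an integer $1\le k\le T$, let $\psi(x):=\varphi(x/k)^{2k}$. It is nonnegative on $\mathbb R$ and at least $4^{-k}$ on a fixed neighborhood of zero. It also satisfies

$$|\psi(x+iy)|\le\exp\{-2b|x|+C(k+|y|)\log(2+|y|/k)\}. \tag{15}$$

Let $Z:=\int e^{z/2}(\psi*\psi)(z)dz$ and $w:=(\psi*\psi)/Z$. Then $C^{-k}\le Z\le C^k$ and $w(z)\le C^ke^{-b|z|}$, and $w\ge C^{-k}$ on a fixed neighborhood of zero.

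The symmetric density $(uv)^{-1/2}w(\log(v/u))$ on $(0,\infty)^2$ has Lebesgue margins, and its distribution function $R_w$ is homogeneous. Let $G$ be its restriction to $I^2$, and put $H:=H[G]$. Then $H$ has distribution function $R_w$ on $I^2$. For $u\le v$,

$$u-R_w(u,v)\le u\int_{\log(v/u)}^\infty e^{z/2}w(z)dz\le C^ku(u/v)^\theta,$$

and

$$1-R_w(1,1)=\int_0^\infty(1-e^{-z})e^{z/2}w(z)dz\ge C^{-k}.$$

Take $\delta:=C_2^{-k}\le\varepsilon_0$ with $C_2$ large. Then $(1-\delta)M+\delta H$ satisfies $(\mathcal D)$, and its value of $L(1,1)$ differs from that of $M$ by at least $C^{-k}$.

In the coordinates $s=-\log u$, $t=-\log v$, the measure $G$ has density

$$Z^{-1}e^{-(s+t)/2}\int\Psi(x)dx,\qquad\Psi(x):=\psi(s-x)\psi(t-x).$$

Put $\Lambda:=\log(2+T/k)$. Moving the contour to $\operatorname{Im}x=\pm T$ and using (15) gives $|\widehat\Psi(\xi)|\le e^{CT\Lambda-T|\xi|}$. Take $\sigma:=1/(C_3\Lambda)$ with $C_3$ large. By Poisson summation,

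$$\Big|\sigma\sum_{j\in\mathbb Z}\Psi(j\sigma)-\int\Psi\Big|\le\sum_{l\ne0}|\widehat\Psi(2\pi l/\sigma)|\le Ze^{-T}.$$

For $s,t\in[0,T]$, the terms with $|j\sigma|>C_3T$ contribute at most $C^ke^{-4b(C_3-1)T}\le Ze^{-T}$. Each remaining term is a product of a nonnegative function of $s$ and a nonnegative function of $t$. Furthermore, $G$ has mass at most $2e^{-T}$ outside $[\log2,T]^2$.

Thus $G$ is within $Ce^{-T}$, in total variation, of a sum of at most $2C_3^2T\Lambda+1$ nonnegative product measures. Add the two products in $H-G$ and normalize. We obtain a mixture $Q$ of at most $C_4T\Lambda$ product laws whose total variation distance to $H$ is at most $Cn^{-2}$.

Now compare two models that are constant in $x$. The first is $M$ contaminated by $Q$ in proportion $\delta$. The second is the uncontaminated law $(1-\delta)M+\delta H$. Their sample laws are at total variation distance at most $C/n$. Hence

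$$\mathcal R_n(r)\ge C^{-k}\qquad\text{whenever}\quad r\ge C_4T\log(2+T/k).$$

If $r\ge2C_4T$, take $k:=\lceil3Te^{-r/(C_4T)}\rceil$. For large $n$ we have $k\le T$ and $2+T/k\le3T/k\le e^{r/(C_4T)}$, which gives the stated bound. If $3\le r<2C_4T$, the bound follows from Theorem 2 after enlarging $C$. Statements (i) and (ii) follow directly from the two bounds of the theorem. $\square$

### Proof of Theorem 4

*Upper bound.* Put $\nu:=\beta\theta/(\beta+\theta)$ and $t:=t_n$, so that $t^\nu=\eta_n/t=\eta_n^\kappa$. By (7), $D_n$ is uniformly within $3e_n$ of

$$D(a,b):=p\{S(u,v)-uv\},\qquad u=\overline F_1(a),\quad v=\overline F_2(b).$$

Choosing $v=u^{\theta/(\beta+\theta)}$, and using $(\mathcal D)$ and $\beta\le1$, gives

$$pu(1-Cu^\nu)\le\sup_bD(a,b)\le pu. \tag{16}$$

Suppose that $3e_n\le t$, and let $0\le z\le t$. By (16), every $a$ in the set defining $a_n(z)$ has $p\overline F_1(a)>z-3e_n$. Conversely, for $C_5$ and $n$ large, any $a$ with $p\overline F_1(a)=z+3e_n+C_5t^{1+\nu}$ belongs to that set. By continuity of $\overline F_1$,

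$$|p\overline F_1(a_n(z))-z|\le3e_n+C_5t^{1+\nu},$$

and the same holds for $b_n(z)$.

By (5), together with the homogeneity and the Lipschitz property of $R$, it follows that

$$\|\check R_n-R\|\le C(e_n/t+t^\nu).$$

When $3e_n>t$, this holds because of the truncation. Taking expectations and using (4) proves the upper bound.

*Lower bound.* Take $\delta,\tau,\lambda,G,W,p_0$ from the proof of the lower bound in Theorem 2. Replace $H$ by the copula

$$H:=G+\frac{(1-g)\otimes(1-g)}{1-\bar g}.$$

Its tail copula is unchanged, and on $[0,\tau]^2$ its distribution function is within $2uv$ of $R_H$. As $\beta\le1$, the laws $F^\chi=(M+\chi\delta H)/(1+\chi\delta)$ still satisfy $(\mathcal D)$ for large $n$. With $\Pi$ the independence copula, (13) gives $|H-\Pi|\le C\lambda\tau\,W\otimes W$.

Define $\epsilon_1=\epsilon_2$ by $(1-\epsilon_j)^2=p_0(1+\chi\delta)$. For large $n$ we have $\epsilon_j\ge\epsilon_*:=\varepsilon_0/4$. Let $\epsilon_jQ_j$ have density $\epsilon_j-\epsilon_*+\epsilon_*W$ on $(0,1)$. The resulting observed law $P^\chi$ has marginal densities $1-\epsilon_*+\epsilon_*W$, which do not depend on $\chi$. By (7) and the definition of $Q_j$,

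$$P^\chi-P^0=p_0\chi\delta(H-\Pi),\qquad P^0\ge\epsilon_*^2\,W\otimes W.$$

So (14) holds again, and the same two-point comparison completes the proof. $\square$

## References

Alqallaf, F., Van Aelst, S., Yohai, V. J., Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Annals of Statistics, 37*, 311–331.

Bhattacharya, S., Kallitsis, M., Stoev, S. (2019). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. *Electronic Journal of Statistics, 13*, 1872–1925.

Candès, E. J., Li, X., Ma, Y., Wright, J. (2011). Robust principal component analysis? *Journal of the ACM, 58*(3), Article 11.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A., Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization, 21*, 572–596.

Chen, M., Gao, C., Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics, 46*, 1932–1960.

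Dell'Aquila, R., Embrechts, P. (2006). Extremes and robustness: A contradiction? *Financial Markets and Portfolio Management, 20*, 103–118.

Donoho, D. L., Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Annals of Statistics, 16*, 552–586.

Drees, H., Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *Journal of Multivariate Analysis, 64*, 25–47.

Dutang, C., Goegebeur, Y., Guillou, A. (2014). Robust and bias-corrected estimation of the coefficient of tail dependence. *Insurance: Mathematics and Economics, 57*, 46–57.

Engelke, S., Ivanovs, J. (2017). Robust bounds in multivariate extremes. *Annals of Applied Probability, 27*, 3706–3734.

Escobar-Bach, M., Goegebeur, Y., Guillou, A., You, A. (2017). Bias-corrected and robust estimation of the bivariate stable tail dependence function. *TEST, 26*, 284–307.

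Escobar-Bach, M., Goegebeur, Y., Guillou, A. (2018). Local robust estimation of the Pickands dependence function. *Annals of Statistics, 46*, 2806–2843.

Goegebeur, Y., Guillou, A., Qin, J. (2023). Robust estimation of the conditional stable tail dependence function. *Annals of the Institute of Statistical Mathematics, 75*, 201–231.

Huang, X. (1992). *Statistics of bivariate extremes*. PhD thesis, Erasmus University Rotterdam.

Hubert, M., Raymaekers, J., Rousseeuw, P. J. (2026). Cellwise outliers. arXiv:2604.14182.

Kasahara, H., Shimotsu, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *Journal of the Royal Statistical Society: Series B, 76*, 97–111.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics, 11*, 649–660.

Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Mathematica, 117*, 37–52.

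Ransford, T. (1995). *Potential theory in the complex plane*. Cambridge: Cambridge University Press.

Scott, C., Blanchard, G., Handy, G. (2013). Classification with asymmetric label noise: Consistency and maximal denoising. *Proceedings of the 26th Conference on Learning Theory*, 489–511.

Trefethen, L. N., Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. *SIAM Review, 56*, 385–458.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.
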